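# A Necessary and Sufficient Condition for Global Optimality of Policy Gradient in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient finds a globally optimal policy in a single Markov decision process (MDP), but it can fail when one policy has to serve several tasks. We determine exactly which collections of tasks are safe. The multi-task objective is free of suboptimal basins for every shared reward if and only if a single discounted MDP, on the same states and actions, reproduces the value of every stationary policy under every such reward. The theorem needs no exploration assumption and allows arbitrary history-dependent dynamics, so it is also a converse to the global optimality theory of policy gradient for partially observed problems. For Markov tasks with task-specific rewards, the criterion becomes the visitation-ratio assumption of Zeng et al. (2021). They asked whether this assumption can be relaxed, and we show that a guarantee covering all rewards requires it. The characterization is stable: on every instance in which all states are explored, the worst-case error of decentralized policy gradient equals the distance to the nearest MDP, up to logarithms and polynomial factors in the horizon and the exploration constant.

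## 1 INTRODUCTION

In reinforcement learning (RL), the expected return is a non-concave function of the policy. Policy gradient nevertheless solves a tabular MDP to global optimality, whatever the reward, provided that all states are explored (Agarwal et al., 2021; Bhandari and Russo, 2024). Many problems of interest are not a single MDP. In multi-task RL (MTRL) and federated RL, one policy is trained in several environments at once. Under partial observability or state aggregation, the policy acts on an input that is not Markov.

Zeng et al. (2021) studied a decentralized policy gradient method for MTRL. They gave an example with a suboptimal stationary point, and proved global convergence under an assumption on the ratios between the tasks' visitation distributions. They left open whether this assumption can be relaxed. Later guarantees apply to general tasks, but carry an error that grows with the differences between the tasks (Jin et al., 2022; Labbi et al., 2026).

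These results give sufficient conditions and isolated counterexamples. We answer the general question: *for which dynamics can policy gradient be trusted, whatever the reward?*

**Main Contributions**

- We prove that the objective has no suboptimal basin for any shared reward if and only if the tasks together are equivalent to one MDP (Theorem 1). Connected superlevel sets, gradient domination and hidden convexity, each required for all rewards, are therefore the same property. The dynamics are arbitrary.
- For Markov tasks with task-specific rewards, we prove that the assumption of Zeng et al. (2021) is necessary as well as sufficient (Theorem 2). The same argument settles the question for memoryless policies in partially observed MDPs (Corollary 1).
- We bound the worst-case error of decentralized policy gradient from above and below by the distance from the tasks to the nearest MDP (Theorem 3). The lower bound holds on every instance in which all states are explored.
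- We show that the criterion can be tested efficiently and fails for almost all dynamics. The problem is a linear program when the criterion holds, and is NP-hard when it is missed by a single dimension (Proposition 1).

### 1.1 Related Works

For one MDP, the favorable landscape has been described through gradient domination (Agarwal et al., 2021), closure under policy improvement (Bhandari and Russo, 2024), convexity of the set of visitation measures (Zhang et al., 2020), and connected superlevel sets (Zeng et al., 2023). The last paper shows that, for general functions, neither gradient domination nor connectedness implies the other. All of these works derive the landscape from the MDP structure. We derive the MDP structure from the landscape, and we are not aware of an earlier result in this direction.

For several environments, Jin et al. (2022) and Labbi et al. (2026) prove convergence up to an error controlled by differences between the agents' gradients, kernels or rewards. Their analyses allow local updates, and the latter allows sampled gradients. We treat neither. Their heterogeneity measures can be large when the true error is zero, while ours vanishes exactly when the worst-case error does. Kitamura et al. (2026) give counterexamples and sufficient conditions for the robust objective, which takes the worst environment instead of the sum.

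Müller and Montúfar (2022) describe the visitation measures of a partially observed MDP (POMDP) by polynomial constraints and bound the number of critical points. Anderson and Montúfar (2026) study its value functions and observe that multiple local optima are common. NP-hardness is known for memoryless POMDP policies (Vlassis et al., 2012) and for multi-model MDPs (Steimle et al., 2021). The new part of our hardness statement is only its restriction on dimension.

A set on which every linear function has connected superlevel sets is said to have the two-piece property (Banchoff, 1971). A sphere has this property, so it does not imply convexity, and our proof has to use the structure of sequential decisions. The closest result in spirit is the necessity of quadratic invariance for convexity in decentralized control (Lessard and Lall, 2016). The link between MDPs and linear programs over products of simplices appears in Klaus (2012). The last step of our MDP construction adapts rescalings of Veinott (1969) and Schweitzer (1971).

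## 2 MULTI-TASK REINFORCEMENT LEARNING

### 2.1 MTRL Formulation

There are $N\ge1$ tasks on a finite state set $\mathcal S$ and a finite action set $\mathcal A$, with $|\mathcal A|\ge2$. Task $i$ has an initial distribution $\rho_i$, a discount factor $\gamma_i\in(0,1)$, and a kernel $P_i(\cdot\mid h,a)$ that may depend on the whole history $h=(s_0,a_0,\dots,s_k)$. It is *Markov* if the kernel depends on $h$ only through $s_k$. A task may stay inside a subset of $\mathcal S$, so overlapping state spaces are included. We delete any state that no task can reach.

Let $\Pi$ be the set of randomized stationary policies $\pi(a\mid s)$. Its dimension is
$$m=|\mathcal S|(|\mathcal A|-1).$$
With $Z=\sum_i(1-\gamma_i)^{-1}$, define the visitation measures
$$d_i^\pi(s)=\frac1Z\sum_{k\ge0}\gamma_i^k\,\mathbb P_i^\pi(s_k=s),\qquad x_i^\pi(s,a)=d_i^\pi(s)\,\pi(a\mid s).$$
The sums $d^\pi=\sum_i d_i^\pi$ and $x^\pi=\sum_i x_i^\pi$ are probability vectors. We write $\mathcal X=\{x^\pi:\pi\in\Pi\}$.

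Given rewards $r=(r_1,\dots,r_N)$ with $r_i\in\mathbb R^{\mathcal S\times\mathcal A}$, the MTRL problem is
$$\max_{\pi\in\Pi}\;J_r(\pi)=\sum_{i=1}^N\langle r_i,x_i^\pi\rangle. \tag{1}$$
The objective is the sum of the tasks' discounted returns, divided by $Z$. We consider two reward classes $\mathcal R$: *shared* rewards, for which $r_1=\dots=r_N$, and *task-specific* rewards, which are unrestricted. A common positive affine change of the rewards does not alter the landscape, so Theorems 1 and 2 are unchanged if rewards must lie in $[0,1]$.

We write $\partial_{s,a}J(\pi)$ for the derivative of $J$ at $t=0$ when $\pi(\cdot\mid s)$ is replaced by $(1-t)\pi(\cdot\mid s)+t\mathbf 1_a$.

**Definition 1.** A *trap* of $J$ is a nonempty relatively open set $U\subset\Pi$ such that
$$\max_{\partial U}J<\max_{\overline U}J<\max_\Pi J,$$
where the boundary is taken relative to $\Pi$.

A trap is a stronger obstruction than a suboptimal stationary point. A continuous ascent path that starts in $U$ above the level of the boundary can never leave $U$. Reparameterizing the policy or preconditioning the gradient flow does not remove this obstruction. A trap also survives small changes of the reward.

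**Definition 2.** The tasks are *MDP-equivalent* if there is an MDP $M=(\mathcal S,\mathcal A,P,\rho,\gamma)$ whose normalized discounted visitation measure satisfies $x_M^\pi=x^\pi$ for all $\pi\in\Pi$. The discount factor $\gamma\in(0,1)$ may differ from the $\gamma_i$.

**Definition 3.** The tasks have *fixed shares* if there are numbers $b_i(s)$ such that $d_i^\pi(s)=b_i(s)\,d^\pi(s)$ for all $i$, $s$ and $\pi$.

Consider Assumption 2 of Zeng et al. (2021) with training and evaluation started from the same distributions, each positive on its task's state space. It requires $d_i^{\pi^*}(s)/d_i^\pi(s)$ to be the same for all tasks that contain $s$. Equivalently, $d_i^\pi(s)/d_j^\pi(s)$ does not depend on $\pi$. This is Definition 3.

### 2.2 Three Examples

Similarity of the kernels is neither sufficient nor necessary for the absence of traps. The computations below are given in Appendix A.

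**Equal kernels, with a trap.** Take states $s,s',z$, actions $0,1$, and a common discount factor $\gamma$. Action 1 leads from $s$ to $s'$, and all other transitions lead to $z$. Task 1 starts at $s$ and task 2 starts at $s'$. The nonzero rewards are $r_1(s,1)=r_2(s',1)=-1$ and $r_1(s',1)=3/\gamma$. With $p=\pi(1\mid s)$ and $q=\pi(1\mid s')$,
$$ZJ_r=3pq-p-q. \tag{2}$$
This has a trap around $p=q=0$. No shared reward has a trap here, because the two initial distributions can then be averaged.

**A trap with a shared reward.** Add a state $g$ that leads to $z$. In task 1 only, let action 1 lead from $s'$ to $g$. The shared reward with $r(s,1)=r(s',1)=-1$ and $r(g,\cdot)=(3+\gamma)/\gamma^2$, and zero elsewhere, gives (2) again.

**Different kernels, with no trap.** Let task 1 be any MDP. Task 2 stays in place with probability $1/2$ and otherwise follows $P_1$. It has discount factor $2\gamma_1/(1+\gamma_1)$ and any initial distribution. These tasks are MDP-equivalent, although their kernels can differ by a constant at every state.

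## 3 DECENTRALIZED POLICY GRADIENT

We use the method of Zeng et al. (2021), with its step size and regularization weight rescaled. Let $\pi_\theta(a\mid s)\propto\exp(\theta_{s,a})$. Agent $i$ has the local objective
$$L_i(\theta)=\langle r_i,x_i^{\pi_\theta}\rangle+\frac\lambda N\sum_{s,a}\log\pi_\theta(a\mid s),\qquad 0<\lambda\le1.$$
The agents communicate through a symmetric doubly stochastic matrix $W$ supported on a connected graph. Apart from the simple eigenvalue 1, its eigenvalues lie in $[-\beta,\beta]$ for some $\beta\in[0,1)$.

> **Algorithm 1.** All agents start from the same $\theta^0$. At each step $k$, agent $i$ receives its neighbors' parameters and sets
> $$\theta_i^{k+1}=\sum_jW_{ij}\theta_j^k+\alpha\nabla L_i(\theta_i^k).$$

For given dynamics and a reward class $\mathcal R$, we measure the error that remains with small steps, weak regularization and unlimited time:
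$$\mathcal E=\sup_{r\in\mathcal R,\ \|r\|_\infty\le1}\ \sup_{\theta^0}\ \limsup_{\lambda\to0}\ \limsup_{\alpha\to0}\ \inf_k\ \max_i\Big(\max_\Pi J_r-J_r(\pi_{\theta_i^k})\Big).$$

## 4 LANDSCAPE AND CONVERGENCE ANALYSIS

Our main result places no assumption on the dynamics.

**Theorem 1.** *For shared rewards, the following statements are equivalent.*

1. *No objective $J_r$ has a trap.*
2. *Every superlevel set $\{\pi:J_r(\pi)\ge c\}$ of every $J_r$ is connected.*
3. *Every $J_r$ is gradient dominated: for all $\pi'$ and all $\pi$ with $d^\pi>0$,*
$$J_r(\pi')-J_r(\pi)\le\Big\|\frac{d^{\pi'}}{d^\pi}\Big\|_\infty\sum_s\max_a\partial_{s,a}J_r(\pi).$$
4. *The set $\mathcal X$ is convex.*
5. *The affine hull of $\mathcal X$ has dimension $m$.*
6. *The tasks are MDP-equivalent.*

That statement 6 implies the others is the known theory of MDPs. The main new implications are $1\Rightarrow5$ and $5\Rightarrow6$. All proofs are in Appendix B, and we outline these two here.

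Suppose an objective is not constant but has no first-order variation at a deterministic policy. After a possible change of sign, a small penalty for deviating from that policy creates a trap. So if there are no traps, every objective is determined by its first-order behavior there. The difficulty is that the policy may leave states unvisited, and the derivatives then depend on how it is completed on those states. An induction over the faces of $\Pi$ shows that these derivatives fit together, leaving only $m$ degrees of freedom. It follows that $\mathcal X$ is a polytope, and linear programming duality recovers a transition kernel from it.

### 4.1 Task-Specific Rewards

**Theorem 2.** *No task-specific reward has a trap if and only if the tasks are MDP-equivalent and have fixed shares. For Markov tasks, fixed shares imply MDP-equivalence, so fixed shares alone are necessary and sufficient.*

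Hence no weaker condition on the dynamics can replace the assumption of Zeng et al. (2021) in a guarantee that covers all rewards and initializations. For shared rewards the assumption can be relaxed, as the first example shows, and Theorem 1 gives the weakest replacement.

The theorems also connect the two difficulties identified in that paper. If some reward has no deterministic optimal policy, then some reward of the same class has a trap.

Since history dependence is allowed, the observation process of a POMDP is a task in our sense. This covers state aggregation, and controllers with a fixed finite memory.

**Corollary 1.** *Consider memoryless policies in a finite discounted POMDP with hidden state $z$ and observation $s$.*

*(a) No reward $r(s,a)$ has a trap if and only if the observation process is MDP-equivalent.*

*(b) No reward $r(z,s,a)$ has a trap if and only if, for each $s$, the conditional law of $z$ given $s$ under the discounted visitation measure is the same for all policies that visit $s$.*

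### 4.2 The Error of Decentralized Policy Gradient

Convergence guarantees for policy gradient normally require exploration, even in one MDP.

**Assumption 1.** $\kappa=\min_{\pi,s}d^\pi(s)>0$.

This holds when each state has positive initial probability in at least one task. Define the *distance to an MDP* by
$$\delta=\inf_M\sup_\pi\|x^\pi-x_M^\pi\|_1\qquad\text{or}\qquad\delta=\inf_{M,b}\sup_\pi\sum_i\|x_i^\pi-b_ix_M^\pi\|_1,$$
for shared or task-specific rewards respectively. Here $(b_i(s))_i$ is a probability vector for each $s$, and $(b_ix)(s,a)=b_i(s)x(s,a)$.

Let $\tau$ be the supremum of $\max_\Pi J_r-J_r(\sigma)$ over all $r\in\mathcal R$ with $\|r\|_\infty\le1$ and all deterministic strict local maximizers $\sigma$ of $J_r$. Let $H=\max_i(1-\gamma_i)^{-1}$.

**Theorem 3.** *Under Assumption 1, for either reward class,*
$$\frac{\kappa^4}{38}\,\delta\ \le\ \tau\ \le\ \mathcal E\ \le\ \frac{144H^2}{\kappa}\,\delta\log^2\frac{4H}\delta, \tag{3}$$
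*where the right side is zero if $\delta=0$. Moreover, $\mathcal E=0$ if and only if no reward in the class has a trap.*

For Markov tasks with common $\gamma$ and $\rho$ and with $\|P_i(\cdot\mid s,a)-P_1(\cdot\mid s,a)\|_1\le\varepsilon$, choosing task 1 as $M$ and $b_i=1/N$ gives $\delta\le\gamma\varepsilon/(1-\gamma)$. Small heterogeneity is thus one way to make $\delta$ small. In the third example, $\delta=0$ for shared rewards although the heterogeneity is large.

### 4.3 Checking the Condition

**Proposition 1.** *Consider Markov tasks, with rational data in (b) and (c).*

*(a) Fix $N\ge2$, $|\mathcal S|\ge2$, the discount factors, and initial distributions of full support. For almost every choice of kernels, some shared reward has a trap.*

*(b) Fixed shares can be tested in deterministic polynomial time. MDP-equivalence can be tested in randomized polynomial time with one-sided error.*

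*(c) For shared rewards, problem (1) is solvable in polynomial time when $\dim\operatorname{aff}\mathcal X=m$. It is NP-hard on instances with $\dim\operatorname{aff}\mathcal X\le m+1$.*

## 5 CONCLUSION

A tabular policy optimization problem is free of traps for all rewards exactly when it is equivalent to one MDP. When all states are explored, the distance to an MDP also determines the worst-case error of decentralized policy gradient, up to the factors in (3).

These statements concern the worst reward and the worst initialization. A particular reward may still be easy, so guarantees beyond ours must use properties of the reward, a chosen initialization, or a different kind of algorithm. We have not optimized the powers of $\kappa$ and $H$ in (3). Their sharp values, and an extension to infinite state spaces, remain open.

---

# Supplementary Materials

## A Computation Details for Section 2.2

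In the first example, the two returns are $-p+3pq$ and $-q$. In the second, they are $-p-\gamma pq+(3+\gamma)pq$ and $-q$. Both pairs sum to (2).

Let $U=\{p+q<1/2\}$. Since $3pq\le\frac34(p+q)^2$, the function (2) is at most $-\frac58(p+q)$ on $\overline U$. Its maximum is therefore negative on $\partial U$ and zero on $\overline U$, while its value at $p=q=1$ is 1.

For the third example, recall that the normalized visitation measure of an MDP is the unique solution of
$$d(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}P(s'\mid s,a)\,d(s)\pi(a\mid s). \tag{4}$$
In task 2, move the self-loop term to the left and divide by $1-\gamma_2/2$. This gives (4) with kernel $P_1$, initial distribution $\rho_2$, and discount factor $\gamma_2/(2-\gamma_2)=\gamma_1$. The solution of (4) is linear in $\rho$. Hence the tasks are equivalent to task 1 started from a mixture of $\rho_1$ and $\rho_2$.

## B Proofs

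### B.1 Preliminaries

For a history $h=(s_0,a_0,\dots,s_k)$ with prefixes $h_j$, put
$$q_i(h)=Z^{-1}\gamma_i^k\rho_i(s_0)\prod_{j<k}P_i(s_{j+1}\mid h_j,a_j).$$
Then
$$d_i^\pi(s)=\sum_{h\text{ ending in }s}q_i(h)\prod_{j<k}\pi(a_j\mid s_j). \tag{5}$$
Call $h$ *feasible* if some $q_i(h)>0$. Prefixes of feasible histories are feasible. A policy *visits* $s$ if $d^\pi(s)>0$, that is, if some feasible history ending in $s$ uses only actions in the policy's support. We use three facts.

**(F1)** If $\pi'$ agrees with $\pi$ on every state that $\pi$ visits, then $x_i^{\pi'}=x_i^\pi$ for all $i$. By induction on length, the two policies give each feasible history the same weight.

**(F2)** Whether $\pi$ visits $s$ does not depend on $\pi(\cdot\mid s)$. To see this, cut a history at its first visit to $s$.

**(F3)** Each $J_r$ is twice continuously differentiable on $\Pi$, up to the boundary. Indeed, its time-$k$ term is a polynomial in $\pi$ of degree at most $k+1$. Take a direction whose $\ell_1$ norm at each state is at most $\Delta$. Each differentiation replaces one policy factor by this direction. For $\|r\|_\infty\le1$, the $j$-th derivative of the time-$k$ term is therefore bounded on $\Pi$ by
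$$(k+1)^j\Delta^j\,Z^{-1}\sum_i\gamma_i^k, \tag{6}$$
which is summable in $k$.

We also use two standard facts about an MDP $M$ with normalized objective $J^M$ and advantage function $A^\pi$.

**(M1)** The performance difference lemma (Kakade and Langford, 2002) states that $J^M(\pi')-J^M(\pi)=\langle x_M^{\pi'},A^\pi\rangle$. In particular, $\partial_{s,a}J^M(\pi)=d_M^\pi(s)A^\pi(s,a)$.

**(M2)** If $s$ is visited, $1/d_M^\pi(s)$ is affine in $\pi(\cdot\mid s)$. This follows from $d_M^\pi(s)=(1-\gamma)\mathbb E[\gamma^{T}]/(1-\mathbb E_s[\gamma^{T^+}])$, where $T$ and $T^+$ are the hitting and return times of $s$. The numerator does not depend on $\pi(\cdot\mid s)$, and the denominator is affine in it.

For a deterministic policy $\sigma$, we write $\sigma[s,a]$ for the policy obtained by switching its action at $s$ to $a$. We write $x(s,a)$ and $d(s)$ for the functions $\pi\mapsto x^\pi(s,a)$ and $\pi\mapsto d^\pi(s)$. These functions and the constants are objectives of shared rewards.

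### B.2 The Absence of Traps Determines the Dimension

Here $\mathcal R$ is either reward class. A *face* $F$ of $\Pi$ is obtained by allowing a nonempty set $\mathcal A_s\subseteq\mathcal A$ of actions at each state. Its vertices are its deterministic policies. A state is *reachable in $F$* if some policy in $F$ visits it. For a vertex $\sigma$ of $F$, let
$$E(F,\sigma)=\{(s,a):s\text{ is reachable in }F,\ a\in\mathcal A_s,\ a\ne\sigma(s)\}.$$
The size of this set does not depend on $\sigma$, and we denote it by $m(F)$. Note that $m(\Pi)=m$.

**Lemma B.1.** *The functions $1$ and $x(e)$, for $e\in E(F,\sigma)$, are linearly independent on $F$.*

*Proof.* Suppose that $c+\sum_ew(e)x(e)=0$ on $F$. Evaluating at $\sigma$ gives $c=0$. Suppose $w\neq0$, and let $B$ be the set of states that carry a nonzero coefficient.

Take a feasible history that uses actions of $F$ and reaches $B$. Stop it at its first state $s\in B$, and choose $a$ with $w(s,a)\ne0$. Let $\pi$ play $a$ at $s$, follow $\sigma$ on $B\setminus\{s\}$, and be uniform on the allowed actions elsewhere. Then $\pi$ visits $s$, and the sum equals $w(s,a)d^\pi(s)\ne0$. This is a contradiction. ∎

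Call $F$ *flat* if the space $\{J_r|_F:r\in\mathcal R\}$ has dimension $m(F)+1$. The functions of Lemma B.1 then form a basis of this space, for every vertex $\sigma$.

For a vertex $\sigma$ of $F$, let $V$ be the set of states that it visits, and let
$$D=\{(s,a):s\in V,\ a\in\mathcal A_s,\ a\ne\sigma(s)\}.$$
A *completion* of $\sigma$ is a policy in $F$ that agrees with $\sigma$ on $V$.

**Lemma B.2.** *Suppose that no reward in $\mathcal R$ has a trap. Let $f=J_r$ with $r\in\mathcal R$. If $f(\sigma)=0$ and $\partial_ef(\pi^0)=0$ for every $e\in D$ and every completion $\pi^0$, then $f=0$ on $F$.*

*Proof.* Define two nonnegative objectives of shared rewards,
$$\ell=\sum_s\sum_{a\ne\sigma(s)}x(s,a),\qquad\phi=\sum_s\sum_{a\notin\mathcal A_s}x(s,a).$$

*Step 1: $|f|\le C\ell^2$ wherever $\phi=0$.* For $\pi\in F$, let $\pi^0$ equal $\sigma$ on $V$ and $\pi$ elsewhere. Put $\Delta(\pi)=\sum_{(s,a)\in D}\pi(a\mid s)$. By (F1), $\pi^0$ has the same visitation measures as $\sigma$. Taylor's formula at $\pi^0$ and (F3) give, uniformly on $F$,
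$$|f(\pi)|=O(\Delta(\pi)^2),\qquad\|d^\pi-d^\sigma\|_1=O(\Delta(\pi)).$$
Hence there is $\Delta_0>0$ such that $d^\pi\ge d^\sigma/2$ on $V$ whenever $\Delta(\pi)\le\Delta_0$. For these policies, $\ell(\pi)$ is at least a positive constant times $\Delta(\pi)$.

If $\ell(\pi)=0$, then $\sigma$ agrees with $\pi$ on the states that $\pi$ visits. By (F1) these states are exactly $V$, so $\Delta(\pi)=0$. Thus $\ell$ is bounded away from zero on the compact set $\{\pi\in F:\Delta(\pi)\ge\Delta_0\}$.

It follows that $\Delta=O(\ell)$ on $F$, and so $|f|\le C\ell^2$ on $F$ for some $C>0$. A policy with $\phi=0$ agrees with a member of $F$ on the states it visits. By (F1), the bound holds for it too.

*Step 2: construction of a trap.* Suppose that $f(\pi_1)\ne0$ for some $\pi_1\in F$. Replacing $r$ by $-r$ if needed, assume $f(\pi_1)>0$. Choose $\varepsilon>0$ with $v=f(\pi_1)-\varepsilon\ell(\pi_1)>0$, and choose $0<\eta<\min\{\varepsilon/C,\ell(\pi_1)\}$.

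On $\{\phi=0\}$, Step 1 shows that $f-\varepsilon\ell$ is nonpositive where $\ell\le\eta$ and negative where $\ell=\eta$. By compactness, for all large $\Lambda$ the function
$$g=f-\varepsilon\ell-\Lambda\phi$$
satisfies $g<v$ on $\{\pi\in\Pi:\ell\le\eta\}$ and $g<0$ on $\{\pi\in\Pi:\ell=\eta\}$. Also $g(\sigma)=0$ and $g(\pi_1)=v$. So $\{\ell<\eta\}$ is a trap of $g$. Since $g$ is the objective of a reward in $\mathcal R$, this is a contradiction. ∎

**Lemma B.3.** *If no reward in $\mathcal R$ has a trap, then every face is flat.*

*Proof.* We use induction on $\sum_s|\mathcal A_s|$. Call $s$ a *choice state* if $|\mathcal A_s|\ge2$. If a choice state is unreachable in $F$, fix its action. By (F1), this changes neither $m(F)$ nor the dimension of the space of objectives, and the induction hypothesis applies. So assume that all choice states are reachable.

Choose a vertex $\sigma$ of $F$ that maximizes $|D|$. Let $f=J_r$, and subtract a constant so that $f(\sigma)=0$. We must express $f$ on $F$ through the functions $x(e)$, $e\in E(F,\sigma)$.

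*Case 1: $\sigma$ visits every choice state.* This includes the base case. The only completion is $\sigma$ itself. For $e,(s,a)\in D$, the product rule gives
$$\partial_e\,x(s,a)\big|_\sigma=d^\sigma(s)\,\mathbf 1\{e=(s,a)\}. \tag{7}$$
Set $w(s,a)=\partial_{s,a}f(\sigma)/d^\sigma(s)$. Lemma B.2 applies to $f-\sum_{e\in D}w(e)x(e)$, which therefore vanishes on $F$.

*Case 2: $\sigma$ misses a choice state.* For a choice state $v\in V$, let $G_v$ be the face in which $v$ keeps $\mathcal A_v$ and all other states follow $\sigma$. This is a proper face of $F$, so it is flat. We claim that
$$\text{every state reachable in }G_v\text{ is visited by a vertex of }G_v. \tag{8}$$
Indeed, flatness gives $d(z)=c+\sum_{a\ne\sigma(v)}w(a)x(v,a)$ on $G_v$ for each state $z$. All vertices of $G_v$ visit $v$, by (F2). If $d(z)$ vanishes at every vertex, then $c$ and all $w(a)$ are zero, so $z$ is unreachable in $G_v$. This proves (8).

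Next we show that $V$ contains at least two choice states. Take a feasible history in $F$ that reaches a choice state, and let $u$ be its first choice state. Every policy in $F$ visits $u$. Suppose that $u$ is the only choice state in $V$. Take a feasible history in $F$ that reaches another choice state, and stop it at its first choice state $z\ne u$. This history uses only actions of $G_u$. By (8), some vertex visits both $u$ and $z$, which contradicts the maximality of $|D|$. So $V$ contains a second choice state $v$, and $|D|\ge2$.

For $D'\subseteq D$, let $F[D']$ be the face obtained from $F$ by forbidding the pairs in $D\setminus D'$. Write $F_e=F[\{e\}]$ and $E_e=E(F_e,\sigma)$. Each $F_e$ is a proper face, hence flat, so there are unique coefficients with
$$f=\sum_{g\in E_e}w_e(g)\,x(g)\quad\text{on }F_e.$$
We claim that $w_e=w_{e'}$ on $E_e\cap E_{e'}$ for all distinct $e,e'\in D$.

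- Suppose $|D|\ge3$. Then $F[\{e,e'\}]$ is a proper face and is flat. Expand $f$ on it and restrict the expansion to $F_e$. The terms outside $E_e$ vanish there, so by uniqueness the remaining coefficients equal $w_e$. The same holds for $e'$, and the claim follows.
- Suppose $|D|=2$. Then $u$ and $v$ are the only choice states in $V$. Let $e$ be the pair at $u$ and $e'$ the pair at $v$. If a choice state outside $V$ were reachable in $F_{e'}$, the first such state $z$ on a feasible history would be reachable in $G_v$. By (8), some vertex would visit $u$, $v$ and $z$, contradicting maximality. Hence $E_{e'}=\{e'\}$. Since $e'\notin E_e$, the intersection is empty.

The coefficients therefore define one function $w$ on $\bigcup_eE_e\subseteq E(F,\sigma)$. The objective $f-\sum_gw(g)x(g)$ vanishes on every $F_e$. The face $F_e$ contains every completion of $\sigma$, together with the segment leaving it in direction $e$. Lemma B.2 now shows that this objective vanishes on $F$. ∎

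### B.3 Construction of the MDP

For any $x\in\mathbb R^{\mathcal S\times\mathcal A}$, write $d_x(s)=\sum_ax(s,a)$.

**Lemma B.4.** *If $\dim\operatorname{aff}\mathcal X=m$, then $\mathcal X=\{x\in\operatorname{aff}\mathcal X:x\ge0\}$.*

*Proof.* Let $\mathcal Y=\{x\in\operatorname{aff}\mathcal X:x>0\}$. On the relative interior of $\Pi$, the map $\pi\mapsto x^\pi$ is continuous and injective, and its image is $\mathcal X\cap\mathcal Y$. By invariance of domain, this image is open in $\operatorname{aff}\mathcal X$. It is also closed in $\mathcal Y$, because $\mathcal X$ is compact. The set $\mathcal Y$ is convex, so $\mathcal Y\subseteq\mathcal X$. Taking closures gives the result. ∎

**Lemma B.5.** *If $\dim\operatorname{aff}\mathcal X=m$, then the tasks are MDP-equivalent.*

*Proof.* *Step 1: flow equations with nonnegative coefficients.* By Lemma B.4, $\mathcal X$ is a polytope. For each state $z$, let $\mathcal X_z=\{x\in\mathcal X:d_x(z)=0\}$. If $\mathcal X_z$ is empty, set $\varphi_z=1$. Otherwise, let $O_z$ be the set of pairs whose coordinate vanishes on all of $\mathcal X_z$, and set $\varphi_z(x)=\sum_{e\in O_z}x(e)$.

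At each vertex of $\mathcal X$, $d_x(z)=0$ implies $\varphi_z(x)=0$. Hence $d_x(z)-\varepsilon\varphi_z(x)\ge0$ on $\mathcal X$ for some $\varepsilon>0$. By Lemma B.4 and the affine Farkas lemma, this function agrees on $\operatorname{aff}\mathcal X$ with a nonnegative constant plus a nonnegative combination of coordinates. We obtain $c\ge0$ and $\Gamma\ge0$ such that
$$d_x(z)=c(z)+\sum_{s,a}\Gamma(z\mid s,a)\,x(s,a)\qquad\text{on }\operatorname{aff}\mathcal X. \tag{9}$$
Moreover, $c(z)>0$ if $\mathcal X_z$ is empty, and $\Gamma(z\mid e)>0$ for all $e\in O_z$ otherwise.

*Step 2: these equations are independent.* Let $n(z)$ be the length of a shortest feasible history ending in $z$. Suppose that $c(z)=0$. Then $\mathcal X_z$ is nonempty and convex, so it contains a point $x^\pi$ that is positive on every pair outside $O_z$. The policy $\pi$ does not visit $z$. A shortest feasible history to $z$ must therefore use a pair $(s,a)\in O_z$. For this pair, $\Gamma(z\mid s,a)>0$ and $n(s)<n(z)$.

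Let $\bar d>0$ be the state visitation measure of the uniform policy, and let $\bar\Gamma(z,s)=|\mathcal A|^{-1}\sum_a\Gamma(z\mid s,a)$. By (9), the matrix
$$T(z,s)=\bar\Gamma(z,s)\,\bar d(s)/\bar d(z)$$
has row sums $1-c(z)/\bar d(z)\le1$. By the previous paragraph and induction on $n(z)$, every state has a path of positive entries to a row whose sum is below 1. So $T$, and the similar matrix $\bar\Gamma$, have spectral radius below 1.

In particular, $I-\bar\Gamma$ is invertible, so the $|\mathcal S|$ equations (9) are independent. Their solution set has dimension $m$ and thus equals $\operatorname{aff}\mathcal X$.

*Step 3: normalization.* The sum of all coordinates is constant on this solution set, so it is a linear combination of the linear parts of (9). That is, some vector $y$ satisfies
$$y(s)-\sum_zy(z)\Gamma(z\mid s,a)=1\qquad\text{for all }s,a. \tag{10}$$
Averaging over $a$ gives $y^\top=\mathbf 1^\top(I-\bar\Gamma)^{-1}\ge\mathbf 1^\top$. Pairing (10) with any $x\in\mathcal X$ gives $\langle y,c\rangle=1$.

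Choose $\nu\in(0,1)$ with $\nu y\le1$, and define
$$\gamma=1-\nu,\qquad\rho(z)=y(z)c(z),$$
$$\gamma P(z\mid s,a)=\nu y(z)\Gamma(z\mid s,a)+(1-\nu y(s))\mathbf 1\{z=s\}. \tag{11}$$
Then $\rho$ is a probability vector, and $P$ is a transition kernel by (10). Multiply (9) by $\nu y(z)$ and add $(1-\nu y(z))d_x(z)$ to both sides. For $x=x^\pi$, the result is equation (4) for this MDP. Uniqueness gives $x^\pi=x_M^\pi$. ∎

### B.4 Proof of Theorem 1

The objectives of shared rewards are the linear functions of $x^\pi$. Since the coordinates of $x^\pi$ sum to 1, they form a space of dimension $\dim\operatorname{aff}\mathcal X+1$. By Lemma B.1, we always have $\dim\operatorname{aff}\mathcal X\ge m$.

Lemma B.3 with $F=\Pi$ gives $1\Rightarrow5$, and Lemma B.5 gives $5\Rightarrow6$. The visitation measures of an MDP form a polytope (Puterman, 1994, Section 6.9), which gives $6\Rightarrow4$.

For $4\Rightarrow2$, note that by (F1) each fiber of $\pi\mapsto x^\pi$ is obtained by fixing the policy on the visited states. Each fiber is thus convex. Suppose a superlevel set splits into two disjoint nonempty compact sets. Each of its fibers lies in one of them, so their images split the convex set $\{x\in\mathcal X:\langle r,x\rangle\ge c\}$ in the same way. This is impossible.

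For $2\Rightarrow1$, suppose $U$ is a trap. The superlevel set at level $\max_{\overline U}J$ meets both $U$ and the complement of $\overline U$, but it misses $\partial U$. So it is disconnected.

The implication $6\Rightarrow3$ follows from (M1), as in Agarwal et al. (2021). Finally, assume 3. If $J_r$ has zero derivative at the uniform policy, applying 3 to $r$ and $-r$ shows that $J_r$ is constant. Every objective is thus determined by one value and $m$ partial derivatives, which gives 5. ∎

### B.5 Proofs of Theorem 2 and Corollary 1

Suppose that no task-specific reward has a trap. The tasks are MDP-equivalent by Theorem 1. By Lemma B.3, every task-specific objective is a linear function of $x^\pi$.

Fix $i$ and $s$. There are linear forms $\xi_a$ on $\operatorname{span}\mathcal X$ with $x_i^\pi(s,a)=\xi_a(x^\pi)$. Let $X_a$ be the coordinate form $x\mapsto x(s,a)$. For $a\ne a'$,
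$$\xi_aX_{a'}=\xi_{a'}X_a$$
on $\mathcal X$, since both sides equal $d_i^\pi(s)d^\pi(s)\pi(a\mid s)\pi(a'\mid s)$. By homogeneity, this holds on the convex cone generated by $\mathcal X$. That cone has interior in $\operatorname{span}\mathcal X$, so the equation is a polynomial identity there.

The forms $X_a$ and $X_{a'}$ are linearly independent, because their ratio $\pi(a\mid s)/\pi(a'\mid s)$ is not constant. By unique factorization, $X_a$ divides $\xi_a$. The quotient is a constant, and the identity shows that it is the same for all $a$. Calling it $b_i(s)$ gives fixed shares.

Conversely, with fixed shares, $J_r$ is the objective of the shared reward $\sum_ib_i(s)r_i(s,a)$. If the tasks are also MDP-equivalent, Theorem 1 excludes traps.

For Markov tasks with fixed shares, summing the tasks' flow equations gives (9) with
$$c=Z^{-1}\sum_i\rho_i,\qquad\Gamma(z\mid s,a)=\sum_i\gamma_ib_i(s)P_i(z\mid s,a). \tag{12}$$
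The columns of $\Gamma$ sum to at most $\max_i\gamma_i<1$, so these $|\mathcal S|$ equations are independent. Statement 5 of Theorem 1 follows. This proves Theorem 2.

Corollary 1(a) is Theorem 1 with $N=1$. For (b), replace the task index by the current hidden state $z$. In (5), let $q_z(h)$ be the weight of $h$ multiplied by $\mathbb P(z_k=z\mid h)$. This conditional probability does not depend on $\pi$. Facts (F1)–(F3) and the factorization $x_z^\pi(s,a)=d_z^\pi(s)\pi(a\mid s)$ still hold, and the necessity argument uses nothing else. For sufficiency, replace (12) by $c(s')=(1-\gamma)\mathbb P(s_0=s')$ and $\Gamma(s'\mid s,a)=\gamma\sum_zb_z(s)\mathbb P(s'\mid z,a)$. ∎

### B.6 Proof of Theorem 3

**Lemma B.6.** *Under Assumption 1, $\delta\le38\tau/\kappa^4$.*

*Proof.* Since $\delta\le2$, we may assume $\tau\le\kappa^3/8$.

Suppose that $r\in\mathcal R$ and that all derivatives $\partial_eJ_r(\sigma)$ vanish at a deterministic $\sigma$. Subtract $\varepsilon>0$ from $\pm r$ on every pair not used by $\sigma$. By (7), this makes $\sigma$ a strict local maximizer. Letting $\varepsilon\to0$ gives
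$$|J_r(\pi)-J_r(\sigma)|\le\tau\|r\|_\infty\qquad\text{for all }\pi. \tag{13}$$

*Step 1: approximate flow equations.* Fix a state $z$. Let $\sigma$ minimize $d^\sigma(z)$ among deterministic policies, and put
$$c(z)=d^\sigma(z)\ge\kappa,\qquad\Gamma(z\mid s,a)=\frac{d^{\sigma[s,a]}(z)-c(z)}{d^{\sigma[s,a]}(s)}\in[0,1/\kappa].$$
The shared reward $r(s,a)=\mathbf 1\{s=z\}-\Gamma(z\mid s,a)$ has norm at most $1/\kappa$. Its objective equals $c(z)$ at $\sigma$ and at every $\sigma[s,a]$.

Let $g(s,a)=\partial_{s,a}J_r(\sigma)/d^\sigma(s)$, which is zero when $a=\sigma(s)$. By (7), inequality (13) applies to $r-g$. Evaluating it at the policies $\sigma[s,a]$ gives
$$\kappa\|g\|_\infty\le\tau(1/\kappa+\|g\|_\infty),$$
so $\|g\|_\infty\le2\tau/\kappa^2$. Evaluating it at an arbitrary $\pi$ gives
$$|J_r(\pi)-c(z)|\le\|g\|_\infty+\tau(1/\kappa+\|g\|_\infty)\le\eta,\qquad\text{where }\eta=4\tau/\kappa^2\le\kappa/2.$$
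Doing this for every $z$, we obtain
$$d^\pi=c+\Gamma x^\pi+\epsilon^\pi,\qquad\|\epsilon^\pi\|_\infty\le\eta. \tag{14}$$

*Step 2: the MDP.* Now fix any deterministic $\sigma$. Let $\Gamma^\sigma(z,s)=\Gamma(z\mid s,\sigma(s))$ and $c'=c+\epsilon^\sigma\ge\kappa/2$. Since $\Gamma^\sigma d^\sigma=d^\sigma-c'<d^\sigma$, the spectral radius of $\Gamma^\sigma$ is below 1.

Set $y^\top=\mathbf 1^\top(I-\Gamma^\sigma)^{-1}$. Then $y\ge1$ and $\langle y,c'\rangle=1$, so $\|y\|_1\le2/\kappa$. Let $\chi(s,a)$ denote the left side of (10). It equals 1 on the pairs used by $\sigma$. By (14),
$$|\langle\chi,x^\pi\rangle-1|=|\langle y,\epsilon^\pi-\epsilon^\sigma\rangle|\le4\eta/\kappa.$$
Taking $\pi=\sigma[s,a]$ gives $|\chi(s,a)-1|\le4\eta/\kappa^2$.

Put $\nu=\kappa/2$, $\gamma=1-\nu$ and $\rho(z)=y(z)c'(z)$. Let $Q(z\mid s,a)$ be the right side of (11). It is nonnegative and has total mass $1-\nu\chi(s,a)$. Choose a probability vector $P(\cdot\mid s,a)$ of which $Q(\cdot\mid s,a)$ is a multiple. Then
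$$\|Q(\cdot\mid s,a)-\gamma P(\cdot\mid s,a)\|_1\le4\nu\eta/\kappa^2.$$
Multiplying (14) by $\nu y$ entrywise gives
$$d^\pi(z)=\nu\rho(z)+(Qx^\pi)(z)+\nu y(z)\big(\epsilon^\pi(z)-\epsilon^\sigma(z)\big).$$
Thus $d^\pi$ satisfies (4) up to an $\ell_1$ residual of $8\nu\eta/\kappa^2$. The right side of (4) is a $\gamma$-contraction in $\ell_1$, so
$$\|x^\pi-x_M^\pi\|_1=\|d^\pi-d_M^\pi\|_1\le8\eta/\kappa^2=32\tau/\kappa^4. \tag{15}$$
This proves the lemma for shared rewards.

*Step 3: the shares.* Let $b_i^\pi(s)=d_i^\pi(s)/d^\pi(s)$. Given signs $\zeta_i(s)\in\{\pm1\}$, define the task-specific reward
$$r_i(s,a)=\mathbf 1\{a\ne\sigma(s)\}\Big(\zeta_i(s)-\sum_jb_j^\sigma(s)\zeta_j(s)\Big).$$
Its norm is at most 2. Its objective vanishes at $\sigma$, and $\partial_{s,a}J_r(\sigma)=\sum_id_i^\sigma(s)r_i(s,a)=0$. Applying (13) and maximizing over the signs gives
$$\sum_s\big(1-\pi(\sigma(s)\mid s)\big)\,d^\pi(s)\,\|b^\pi(s)-b^\sigma(s)\|_1\le2\tau. \tag{16}$$
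Let $\sigma'$ be deterministic and differ from $\sigma$ at every state. Taking $\pi=\sigma'$ shows that $\sum_s\|b^{\sigma'}(s)-b^\sigma(s)\|_1\le2\tau/\kappa$.

For any $\pi$, the weights $1-\pi(\sigma(s)\mid s)$ and $1-\pi(\sigma'(s)\mid s)$ sum to at least 1. Using (16) for both $\sigma$ and $\sigma'$, with the triangle inequality, we get
$$\sum_i\|x_i^\pi-b_i^\sigma x^\pi\|_1=\sum_sd^\pi(s)\|b^\pi(s)-b^\sigma(s)\|_1\le4\tau+2\tau/\kappa.$$
Adding (15) completes the proof. ∎

Write $\Psi(\delta)$ for the right side of (3). Let $G(\pi)=\max_{s,a}\partial_{s,a}J_r(\pi)$. This is nonnegative, since $\sum_a\pi(a\mid s)\partial_{s,a}J_r(\pi)=0$.

**Lemma B.7.** *Under Assumption 1, for all $r\in\mathcal R$ with $\|r\|_\infty\le1$ and all $\pi$,*
$$\max_\Pi J_r-J_r(\pi)\le\frac2\kappa G(\pi)+\Psi(\delta).$$

*Proof.* If $\delta\ge\kappa/2$, then $\Psi(\delta)\ge72\log^22>2$ and there is nothing to prove. Otherwise, fix $\delta'\in(\delta,\kappa/2)$. There is an MDP $M$ with $d_M^{\pi'}\ge\kappa/2$ for all $\pi'$, and an objective $J^M$ on it with $|J_r-J^M|\le\delta'$ on $\Pi$.

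Fix $(s,a)$, and let $\pi_t$, $t\in[0,1]$, be the segment that defines $\partial_{s,a}$. By (M2), $\psi(t)=1/d_M^{\pi_t}(s)$ is affine, with $0<\psi\le2/\kappa$. By (M1),
$$\psi(t)\big(J^M(\pi_t)-J^M(\pi)\big)=tA^\pi(s,a).$$

Let $n=\lceil2H\log(4H/\delta')\rceil$. Let $p(t)$ be the contribution of the times $k<n$ to $J_r(\pi_t)-J_r(\pi)$. It is a polynomial of degree at most $n$ with $p(0)=0$. By (6), the omitted part and its derivative are bounded on $[0,1]$ by
$$\frac2Z\sum_i\sum_{k\ge n}(k+1)\gamma_i^k\le2(n+H)e^{-n/H}\le4He^{-n/(2H)}\le\delta'.$$
Hence $q(t)=\psi(t)p(t)-tA^\pi(s,a)$ has degree at most $n+1$ and satisfies $|q|\le6\delta'/\kappa$ on $[0,1]$.

Markov's inequality states that $\max_{[0,1]}|q'|\le2(\deg q)^2\max_{[0,1]}|q|$ (Borwein and Erdélyi, 1995). Since $q'(0)=\psi(0)p'(0)-A^\pi(s,a)$ and $p'(0)\le G(\pi)+\delta'$, we obtain
$$A^\pi(s,a)\le\frac2\kappa G(\pi)+\frac{14(n+1)^2\delta'}\kappa.$$
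By (M1), the right side also bounds $\max_\Pi J^M-J^M(\pi)$. Returning to $J_r$ costs $2\delta'$. Finally, $n+1\le3H\log(4H/\delta')$ because $\delta'\le1/2$. Letting $\delta'\downarrow\delta$ proves the lemma. ∎

*Proof of Theorem 3.* Fix $r$ with $\|r\|_\infty\le1$ and fix $\theta^0$. Below, $C$ denotes constants independent of $\alpha$, $\lambda$ and the iteration count. By (F3), the gradients $\nabla L_i$ are bounded and Lipschitz, with a common constant $C_0$. Each step contracts the disagreement between agents by $\beta$ and adds at most $\alpha\sqrt NC_0$ to it. Therefore
$$\|\theta_i^k-\theta_j^k\|\le C\alpha,\qquad\|\theta_i^{k+1}-\theta_i^k\|\le C\alpha. \tag{17}$$

As in Yuan et al. (2016) and Zeng et al. (2021), Algorithm 1 is gradient ascent on
$$\Phi(\boldsymbol\theta)=\sum_iL_i(\theta_i)-\frac1{2\alpha}\boldsymbol\theta^\top\big((I-W)\otimes I\big)\boldsymbol\theta.$$
This function is at most 1, and its gradient is Lipschitz with constant $C_0+(1+\beta)/\alpha$. For $\alpha C_0\le(1-\beta)/2$, it follows that
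$$\Phi(\boldsymbol\theta^{k+1})\ge\Phi(\boldsymbol\theta^k)+\tfrac14\alpha(1-\beta)\|\nabla\Phi(\boldsymbol\theta^k)\|^2. \tag{18}$$

*Upper bound.* Let $L=\sum_iL_i$. The blocks of $\nabla\Phi$ sum to $\sum_j\nabla L_j(\theta_j)$. By (17) and (18), some $k<K$ therefore satisfies
$$\|\nabla L(\theta_i^k)\|\le C\big((\alpha K)^{-1/2}+\alpha\big)\qquad\text{for all }i.$$
For small $\alpha$ and large $K$, this is at most $\lambda$. Since
$$\frac{\partial L}{\partial\theta_{s,a}}=\pi_\theta(a\mid s)\big(\partial_{s,a}J_r(\pi_\theta)-\lambda|\mathcal A|\big)+\lambda,$$
we get $G(\pi_{\theta_i^k})\le\lambda|\mathcal A|$. Lemma B.7 and $\lambda\to0$ give $\mathcal E\le\Psi(\delta)$.

*Lower bound.* Let $U$ be a trap of $J_r$. Softmax policies are dense in $\Pi$, so we can choose $\theta^0$ with $\pi_{\theta^0}\in U$ and $J_r(\pi_{\theta^0})>\max_{\partial U}J_r$. The logarithmic and quadratic terms of $\Phi$ are nonpositive. By (17) and (18), for all $i$ and $k$,
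$$J_r(\pi_{\theta_i^k})\ge\Phi(\boldsymbol\theta^k)-C\alpha\ge\Phi(\boldsymbol\theta^0)-C\alpha\ge J_r(\pi_{\theta^0})-C(\lambda+\alpha).$$
By (17), a bound of the same form holds on the segments between consecutive iterates. For small $\lambda$ and $\alpha$, the resulting path of policies never meets $\partial U$. All agents therefore stay in $U$ forever, and
$$\mathcal E\ge\max_\Pi J_r-\max_{\overline U}J_r>0.$$
A small ball around a suboptimal strict local maximizer is a trap. Hence $\mathcal E\ge\tau$, and Lemma B.6 completes (3).

We have just shown that any trap forces $\mathcal E>0$. If there is no trap, Theorems 1 and 2 give $\delta=0$, and so $\mathcal E=0$. ∎

### B.7 Proof of Proposition 1

**(a)** Fix states $s\ne z$ and an action $a$. Make every state other than $s$ absorbing. In task 1, action $a$ stays at $s$ and the other actions lead to $z$. In task 2 these roles are reversed. In the remaining tasks, $s$ is absorbing. With $p=\pi(a\mid s)$,
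$$Zd^\pi(s)=\frac{\rho_1(s)}{1-\gamma_1p}+\frac{\rho_2(s)}{1-\gamma_2(1-p)}+\text{const}.$$
This function has two distinct poles, so its reciprocal is not affine. By (M2), these tasks are not MDP-equivalent.

By Theorem 1, some $m+2$ policies then have linearly independent vectors $x^\pi$. For these policies, the Gram determinant is a rational function of the kernels that is not identically zero. It is therefore nonzero almost everywhere. Wherever it is nonzero, Theorem 1 gives a trap.

**(b)** Compute the shares $b$ of the uniform policy. Let $\mathcal L$ be the $m$-dimensional solution set of the equations in (9), with the coefficients (12). We claim that the tasks have fixed shares if and only if, for every $i$ and every $x\in\mathcal L$, the vector $b_ix$ satisfies the flow equation of task $i$:
$$b_i(z)d_x(z)=\rho_i(z)/Z+\gamma_i\sum_{s,a}P_i(z\mid s,a)\,b_i(s)x(s,a).$$
If shares are fixed, this holds on $\mathcal X$, and hence on $\operatorname{aff}\mathcal X=\mathcal L$. Conversely, for each $\pi$ there is a point of $\mathcal L$ of the form $x(s,a)=d(s)\pi(a\mid s)$, because the columns of $\Gamma$ sum to less than 1. Uniqueness in the flow equation then gives $x_i^\pi=b_ix$. The condition in the claim is checked by linear algebra.

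To test MDP-equivalence, draw $m+2$ policies and check whether their vectors $x^\pi$ are linearly dependent. Draw each free coordinate independently and uniformly from $2(m+2)N|\mathcal S|$ equally spaced values in $[0,1/|\mathcal A|]$. If the tasks are MDP-equivalent, the vectors are always dependent. Otherwise, some minor of order $m+2$ is not identically zero. By Cramer's rule, after clearing denominators it is a polynomial of degree at most $(m+2)N|\mathcal S|$. By the Schwartz–Zippel lemma, it is nonzero with probability at least $1/2$.

**(c)** Suppose that $\dim\operatorname{aff}\mathcal X=m$. The map $\pi\mapsto x^\pi$ has a smooth left inverse near the uniform policy, so its derivative there has rank $m$. Its affine tangent space is therefore $\operatorname{aff}\mathcal X$, which can be computed by linear algebra. By Lemma B.4, problem (1) is a linear program. An optimal policy is obtained by normalizing an optimal $x$ at each state with $d_x(s)>0$.

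For hardness, take a graph without isolated vertices, and orient its edges arbitrarily. The states are its vertices and two absorbing states $g$ and $z$. The actions are $0$ and $1$, and all discount factors are $1/2$. For each edge $(u,v)$ and each $j\in\{0,1\}$, create a task that starts at $u$. In this task, action $j$ at $u$ leads to $v$, action $1-j$ at $v$ leads to $g$, and every other move from a vertex leads to $z$. The shared reward is 1 at $g$ and 0 elsewhere.

The two tasks of an edge reach $v$ with probabilities that sum to 1. So $d^\pi$ is independent of $\pi$ on all $|\mathcal S|-2$ vertices. Together with $\sum_{s,a}x(s,a)=1$, this gives $|\mathcal S|-1$ independent equations, and hence $\dim\operatorname{aff}\mathcal X\le m+1$.

The objective is a fixed positive multiple of the expected size of the cut obtained by labeling each vertex $v$ independently according to $\pi(\cdot\mid v)$. Its maximum therefore determines the size of a maximum cut, which is NP-hard to compute. ∎
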